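\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Exact Energy, Latency, and Reliability Tradeoffs\\
for Fully-Parallel Erasure Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading constants of two energy laws are determined for fully-parallel decoders with a data-independent communication schedule, on the binary erasure channel, at every fixed positive rate $R$ below capacity. Let $n$ be the block length and $f(n)\le 1/8$ the permitted block error probability, and suppose that $\Lambda=\ln(n/f(n))$ is $o(n)$. Let $G_d=\max_{0\le r\le R}(R-r)/D(r)^{1/d}$, where $D$ is the sphere-packing exponent. In the Thompson model with bidirectional wires, the least energy of a decoder that runs for $T$ clock cycles is shown to be $(1+o(1))G_2^2\,n\Lambda/(16T)$, provided that $\Lambda^{\theta}\le T\le\Lambda^{1/2-\theta}$ for a fixed $\theta>0$. In the information-friction model in $d\ge2$ dimensions, the least energy is shown to be $(1+o(1))\kappa_dG_d\,n\Lambda^{1/d}$, where $\kappa_d$ is an explicit isoperimetric constant. In both settings, encoders require a strictly larger constant than optimal decoders.
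\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{uilding} on \cite{ElGamal,GGS,Grover,BK15}, Blake and Kschischang \cite{BK16} bounded the energy of coding circuits from below in terms of their reliability. We ask how far those bounds can be raised, and we use the same measure of reliability.

\begin{defn}
An \emph{$f(n)$-coding scheme of rate $R$} provides, for each large $n$, a code of length $n$ with $k$ message bits, an encoder and a decoder. It must have $k/n\to R$ and block error probability $P_{\mathrm e}<f(n)$ for a uniformly distributed message.
\end{defn}

Throughout, the channel is the binary erasure channel with erasure probability $\epsilon\in(0,1)$ and capacity $C=1-\epsilon$. The rate $R\in(0,C)$ is fixed and $0<f(n)\le1/8$. Circuits are fully parallel, and their communication schedule does not depend on the data. Two main results of \cite{BK16} are that a Thompson decoder of area $A$ with $T$ clock cycles has $AT^2=\Omega(n\ln(1/f))$, and that a three-dimensional decoder uses $\beta=\Omega(n\ln^{1/3}(1/f))$ bit-meters.

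We replace both bounds by asymptotic equalities. Define
\[
\Lambda=\ln\frac{n}{f(n)},\qquad
D(r)=r\ln\frac rC+(1-r)\ln\frac{1-r}{\epsilon},\qquad
G_d=G_d(R)=\max_{0\le r\le R}\frac{R-r}{D(r)^{1/d}}.
\]
Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and let $\kappa_d=\omega_d^{1-1/d}/\omega_{d-1}$. When $\Lambda=o(n)$, we show that the minima over all codes and decoders are
\begin{equation}\label{eq:main}
AT^2=(1+o(1))\frac{G_2^2}{16}\,n\Lambda
\qquad\text{and}\qquad
\beta=(1+o(1))\,\kappa_dG_d\,n\Lambda^{1/d}.
\end{equation}
The first formula assumes bidirectional wires. It is a lower bound for every $T$, and it is attained for $\Lambda^\theta\le T\le\Lambda^{1/2-\theta}$, with $\theta>0$ fixed. The second holds in every dimension $d\ge2$. For encoders we prove the same lower bounds with $G_d$ replaced by the strictly larger number $R(2/\ln(1/\epsilon))^{1/d}$. Wherever (\ref{eq:main}) holds, then, optimal encoding costs more than optimal decoding.

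The formulas describe the following event. In some square or ball holding about $\Lambda/D(r)$ channel symbols, only a fraction $r$ of the symbols survive. This is just too likely to be ignored, and it forces $R-r$ bits per symbol to enter through the boundary. Most of our work goes into the converse: one fixed circuit can fill the boundary of any such region with useful bits, and all its other tasks can be made negligible in comparison.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:thompson} proves the Thompson lower bound, and Section~\ref{sec:scheme} constructs the matching scheme. Section~\ref{sec:friction} treats information friction and Section~\ref{sec:enc} treats encoders. Sections~\ref{sec:limits} and~\ref{sec:future} give limitations and open questions.

\emph{Notation:} Limits are taken as $n\to\infty$; note that $\Lambda\ge\ln n\to\infty$. We write $x^+=\max(x,0)$, and $\polylog m$ for a quantity bounded by a fixed power of $\log m$. A constant is \emph{absolute} if it depends on no parameter.

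\section{Prior Related Work: Bounds on the Energy of Coding Circuits}\label{sec:prior}

El Gamal \emph{et al.} \cite{ElGamal} applied Thompson's model \cite{Thompson} to coding. Grover \emph{et al.} \cite{GGS} related energy to error probability through nested bisections. Blake and Kschischang \cite{BK15} showed that even a small constant error probability requires energy $\Omega(n\sqrt{\ln n})$, because many subcircuits can fail independently. Grover \cite{Grover} introduced bit-meters and analyzed them with a randomly translated stencil, which \cite{BK16} extended to higher dimensions. Our lower bounds use the guessing argument, the independent failures and the random translation of these papers. We consider partly erased regions in place of fully erased ones, and we cut the circuit without losing a constant factor.

The closest upper bound is due to Blake \cite{Blake26}. For a suitable binary symmetric channel, he decodes expander-based codes on a mesh with energy $O(n\sqrt{\ln(1/f)}\polylog n)$, and he extends the construction to three dimensions. We know of no earlier determination of a leading constant for coding circuits in either model, and of no earlier separation of encoders from decoders in them.

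Formally setting $d=1$ gives $1/G_1=\min_r D(r)/(R-r)$. This is Forney's inverse concatenation construction, which relates block and convolutional error exponents \cite{Forney}. The standard tools used in our circuits are credited where they appear.

\section{Thompson Model}\label{sec:thompson}

\subsection{Circuit Model}

We use the model of \cite{BK15,BK16} with unit wire spacing. Nodes lie at points of $\mathbb Z^2$, have bounded state, and are joined by wires that follow grid edges. An edge holds at most one wire, and wires may cross at grid points. In each clock cycle a wire carries one bit in each direction. The area $A$ is the number of occupied grid points, the computation lasts a fixed number $T$ of cycles, and the energy is $E=AT$. All inputs are present at the start, each output appears at a fixed node, and the $n$ channel symbols belong to distinct nodes. In particular $A\ge n$.

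\subsection{Definitions and Lemmas}

The probability that exactly $t$ of $\nu$ symbols are unerased satisfies \cite[Thm.~11.1.4]{CT}
\begin{equation}\label{eq:types}
\frac{e^{-\nu D(t/\nu)}}{\nu+1}\le\binom\nu tC^t\epsilon^{\nu-t}\le e^{-\nu D(t/\nu)}.
\end{equation}
Fix $r\in(0,R)$ and $F>0$, and put $\mu=\lfloor\Lambda/F\rfloor$.

\begin{defn}\label{def:starved}
For a set $S$ of decoder nodes, let $n(S)$ count the channel symbols read in $S$, let $k(S)$ count the message bits output in $S$, and let $b(S)$ count the bits sent into $S$ during the computation. The set is \emph{starved} if $n(S)\le\mu$ and $b(S)<k(S)-rn(S)$.
\end{defn}

The next lemma uses no geometry, so it applies in both models.

\begin{lem}\label{lem:starved}
Suppose that $F>D(r)$. In the decoders of an $f(n)$-coding scheme,
\begin{enumerate}
\item[(a)] every set $S$ has $b(S)\ge k(S)-n(S)$;
\item[(b)] the largest family of disjoint starved sets has $o(n/\mu)$ members.
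\end{enumerate}
\end{lem}

\begin{IEEEproof}
Condition on an erasure pattern that leaves $t$ symbols of $S$ unerased. The outputs of $S$ then take at most $2^{t+b(S)}$ values, while the $k(S)$ bits they estimate remain uniform. If $t+b(S)<k(S)$, the conditional error probability is therefore at least $1/2$. This proves (a), since $t\le n(S)$ always.

For a starved set, the same conclusion holds whenever $t\le rn(S)$. Apply (\ref{eq:types}) with $t=\lfloor rn(S)\rfloor$. As $D$ is continuous on $[0,1]$, this event has probability at least $e^{-\mu D(r)-o(\mu)}$, uniformly over $n(S)\le\mu$. For large $n$ this is at least $\xi=e^{-(1-\gamma)\Lambda}$, for some constant $\gamma>0$. These events are independent for $J$ disjoint sets, so, with a factor of two to spare,
\begin{equation}\label{eq:many}
f\ge\tfrac14\left(1-(1-\xi)^J\right).
\end{equation}
Since $f\le1/8$, we get $J\xi\le-\ln(1-4f)\le8f$. Hence $J\le8ne^{-\gamma\Lambda}=o(n/\mu)$.
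\end{IEEEproof}

In place of nested bisections we use a dissection into strips, of the kind familiar from geometric optimization \cite{Karp}.

\begin{lem}\label{lem:strips}
The nodes of any circuit can be partitioned into sets with $n(S)\le\mu$ so that at most $2(1+\mu^{-1/2})\sqrt{An/\mu}$ wires join different sets.
\end{lem}

\begin{IEEEproof}
Divide the grid into vertical strips of $W=\lceil\sqrt{A\mu/n}\rceil$ columns. At most $A$ horizontal edges are occupied, and each crosses a strip boundary for exactly one of the $W$ offsets. Choose an offset for which at most $A/W$ do so.

List the occupied points by strip, then by row, then by column. With at most $n/\mu$ breaks, split the list into intervals holding at most $\mu$ channel symbols each. Within a strip, a break separates the ends of at most $W$ vertical edges and one horizontal edge. Every wire between different intervals uses one of the edges counted, and no two wires share an edge. The number of such wires is thus at most
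\[
\frac AW+\frac n\mu(W+1)\le2\sqrt{\frac{An}\mu}+\frac{2n}\mu .
\]
The claim follows from $A\ge n$.
\end{IEEEproof}

\subsection{Main Lower Bound}

\begin{thm}\label{thm:Tlower}
The decoders of every $f(n)$-coding scheme of rate $R$ satisfy
\[
AT^2\ge(1-o(1))\frac{G_2^2}{16}\,n\Lambda .
\]
\end{thm}

\begin{IEEEproof}
Take $F>D(r)$ and the partition of Lemma~\ref{lem:strips}. A part that is not starved has $b(S)\ge k(S)-rn(S)$. By Lemma~\ref{lem:starved}, there are $o(n/\mu)$ other parts, and each misses this inequality by at most $\mu$. A wire between parts contributes $2T$ to $\sum_S b(S)$. Therefore
\[
(4+o(1))\,T\sqrt{An/\mu}\ \ge\ \sum_Sb(S)\ \ge\ (R-r-o(1))\,n .
\]
Squaring gives $AT^2\ge(1-o(1))(R-r)^2n\Lambda/(16F)$. Let $F$ decrease to $D(r)$ and take the supremum over $r$.
\end{IEEEproof}

\begin{rem}
The choice $r=0$ alone gives $G_2^2\ge R^2/\ln(1/\epsilon)$. This already raises the $AT^2$ bound of \cite[Thm.~1]{BK16} by a factor of about $269$.
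\end{rem}

\section{A Matching Decoding Scheme}\label{sec:scheme}

We divide the decoder into cells of $m$ symbols, where $m$ is a small constant fraction of $\Lambda$. Work done inside a cell then needs to be efficient only up to a constant factor. Most cells decode themselves. The contents of the others are rebuilt at a distant hub from a few well-separated cells, and the hub sends back only the bits that are missing. This last step alone contributes to the leading term.

The code and the procedure serve both models, so we describe them for any $d\ge2$. Fix $\delta\in(0,1)$ with $R'=R/(1-\delta)^3<C$. Constants $\lambda_0,B,w,p$ will be chosen in that order, after which $n\to\infty$. Let $m$ be the largest power of $2^d$ not exceeding $\Lambda/\lambda_0^d$, and put
\begin{equation}\label{eq:Gamma}
\lambda=(\Lambda/m)^{1/d}\in[\lambda_0,2\lambda_0),\qquad
\Gamma=(1+2\delta)\,G_d(R')\,\lambda .
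\end{equation}
We always take $\lambda_0\ge2/(\delta G_d(R'))$. Let $h$ be the power of two in $[\log_2m,2\log_2m)$, and put $\ell=h^2$, $M=m/\ell$ and $k_0=\lfloor R'\ell\rfloor$. A \emph{word} is a string of $h$ bits.

\subsection{The Code}

For a binary linear code of length $\ell$ and a set $I$ of positions, let $V_I$ be the space of messages whose codewords vanish on $I$. If $I$ is the set of unerased positions, the message is known up to an element of $V_I$.

\begin{lem}\label{lem:inner}
There is $c=c(R',\epsilon)>0$ such that, for large $\ell$, there exist a linear code with $k_0$ message bits and binary $k_0\times k_0$ matrices $K_1,\dots,K_{3\ell}$ with these properties.
\begin{enumerate}
\item[(a)] Every $I$ has $\dim V_I\le(k_0-|I|)^++2h$.
\item[(b)] For the random unerased set $I$, $\Pr(V_I\ne0)\le e^{-c\ell}$.
\item[(c)] For every $I$ there is a $j$ such that the first $\dim V_I$ bits of $K_jx$ determine $x\in V_I$.
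\end{enumerate}
\end{lem}

\begin{IEEEproof}
Choose the generator matrix uniformly. For $y\le z$, a uniform $y\times z$ matrix has rank at most $y-j$ with probability at most $4\cdot2^{-j^2}$. Indeed, $\mathbb F_2^y$ has at most $4\cdot2^{j(y-j)}$ subspaces of dimension $j$, and each is annihilated with probability $2^{-jz}$. Taking $j=2h$ shows that (a) fails with probability at most $2^\ell\cdot4\cdot2^{-4\ell}$.

The mean over codes of $\Pr(V_I\neq0)$ is at most $\Pr(|I|<(R'+C)\ell/2)+2^{-(C-R')\ell/2}$, which is exponentially small. By Markov's inequality some code satisfies both (a) and (b).

A uniform square binary matrix is invertible with probability more than $1/4$. Independent uniform matrices $K_j$ therefore violate (c) with probability at most $2^\ell(3/4)^{3\ell}<1$.
\end{IEEEproof}

The code has three levels.

\emph{Segments.} A segment consists of $\ell$ channel symbols and carries a codeword of the code in Lemma~\ref{lem:inner}.

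\emph{Cells.} A cell consists of $M$ segments. By Linnik's theorem \cite[Ch.~18]{IK}, there is a prime $Q\equiv1\pmod{2M}$ with $Q\le M^{O(1)}$, the exponent being absolute. Index the segments by the $M$th roots of unity in $\mathbb F_Q$. The \emph{payload} of the cell is a list of $\lfloor k_0/\lceil\log_2Q\rceil\rfloor$ polynomials over $\mathbb F_Q$ of degree less than $(1-\delta)M$. The message of segment $\alpha$ lists their values at $\alpha$. Each coefficient represents $\lfloor\log_2Q\rfloor$ bits, and we round the number of bits at each degree down to a whole number of words. A payload is thus a string of words with $(1-\delta-o(1))R'm$ bits in all.

\emph{Arrays.} Let $B$ be a power of two with $B\ge\max\{1,2(2\lambda_0)^d/(c\delta)\}$. Let $w=\lceil3B/\delta\rceil$, let $p>w$ be prime, and put $q=wp$. An array consists of $q^d$ cells, indexed by a cube in $\mathbb Z^d$, and has length $N=q^dm=\Theta(\Lambda)$. A \emph{row} is a line of cells in the first coordinate direction.

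We partition the array into \emph{stripes} of $w$ cells, using a polynomial design as in \cite{NW}. Fix all coordinates but the first two, and identify the range of each of those with $\{0,\dots,w-1\}\times\mathbb F_p$. For $0\le x<w$ and $y,z\in\mathbb F_p$, the cells
\[
\big((x,y),\ (t,\,xt^2+yt+z)\big),\qquad0\le t<w,
\]
form a stripe. A stripe meets each row at most once. Two stripes have at most two rows in common, because distinct polynomials of degree at most two agree at no more than two points.

In each stripe, $w-3B$ payloads are message bits. The other $3B$ are their parities, word by word, in a systematic Reed--Solomon code over $\mathbb F_{2^h}$. Any $w-3B$ payloads of a stripe determine the rest.

The full code consists of $\lfloor n/N\rfloor$ independent arrays and fewer than $N$ unused symbols. If $\Lambda=o(n)$, its rate is at least $(1-\delta)^2R'-o(1)>R$. We set surplus message bits to zero. This is harmless, since our guarantee will hold for every message.

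\subsection{Typical Erasure Patterns}

\begin{defn}
The \emph{deficit} of a segment with unerased set $I$ is $\Delta=\dim V_I$, and the segment \emph{fails} if $\Delta>0$. Its \emph{request} is the pair $(\Delta,j)$, with $j$ as in Lemma~\ref{lem:inner}(c). If its message is $x$, its \emph{answer} is the first $\Delta$ bits of $K_jx$, padded to $\lceil\Delta/h\rceil$ words.
\end{defn}

A request has $O(\log\ell)=o(\ell)$ bits. The answer and the unerased symbols together determine $x$.

\begin{defn}
A cell is \emph{bad} if more than $\delta M$ of its segments fail, and \emph{good} otherwise. A \emph{packet} is a string of $m/B$ bits. The \emph{demand} $a_v$ of a bad cell $v$ is the number of packets needed to hold its concatenated answers. A good cell has demand zero.
\end{defn}

\begin{lem}\label{lem:typical}
For large $n$, with probability at least $1-2e^{-\Lambda}$, an array has at most $B$ bad cells and every set $S$ of its cells satisfies
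\begin{equation}\label{eq:demand}
\sum_{v\in S}a_v\le B\min\{|S|,\ \Gamma|S|^{1-1/d}\}.
\end{equation}
\end{lem}

\begin{IEEEproof}
The array has $N/\ell$ segments. By Lemma~\ref{lem:inner}(b), the probability that at least $2\Lambda/(c\ell)$ of them fail is at most $2^{N/\ell}e^{-2\Lambda}\le e^{-\Lambda}$. If fewer fail, at most $2\Lambda/(c\delta m)\le B$ cells are bad.

Let segment $i$ have $t_i$ unerased symbols, and put $\Sigma=\sum_i\ell D(t_i/\ell)$. By (\ref{eq:types}), $\mathbb E\,e^{\Sigma}\le(\ell+1)^{N/\ell}=e^{o(\Lambda)}$. Hence $\Sigma\le(1+\delta)\Lambda$ except with probability $e^{-\Lambda}$.

Assume that both events hold. The definition of $G_d$ gives $(R'-t_i/\ell)^+\le G_d(R')D(t_i/\ell)^{1/d}$. Summing over the segments of $S$ and using H\"older's inequality,
\[
\sum_i(R'\ell-t_i)^+\le G_d(R')\,(m|S|)^{1-1/d}\,\Sigma^{1/d}
\le(1+\delta)\,G_d(R')\,\lambda m\,|S|^{1-1/d}.
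\]
By Lemma~\ref{lem:inner}(a), answer $i$ has at most $(R'\ell-t_i)^++3h$ bits. Over all bad cells, the terms $3h$ and the rounding to packets add at most $B(3hM+m/B)\le2m$ bits. Since $2\le\delta G_d(R')\lambda$, the packets of a nonempty $S$ hold at most $\Gamma m|S|^{1-1/d}$ bits. Finally, an answer has at most $\ell$ bits, so $a_v\le B$.
\end{IEEEproof}

\subsection{Computation Within a Cell}

Our local computations are of the ascend--descend type of Preparata and Vuillemin \cite{PV}.

\begin{defn}
A \emph{sweep} acts on a list of $2^g$ records of equal length $\polylog m$, where $M\le2^g\le m$. It visits the $g$ bit positions of the index once each, in a fixed order. At each position, it updates every pair of records whose indices differ only there. The update is a Boolean circuit of size $\polylog m$ applied to the pair and its indices. The \emph{size} of the sweep is the number of bits in the list.

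A \emph{routine} is a sequence of $\polylog m$ sweeps of total size $O(m)$, with an absolute constant. Between sweeps, records may be split, consecutive records merged, and data set aside for later use.
\end{defn}

\begin{lem}\label{lem:routines}
Each of the following can be done by a routine:
\begin{enumerate}
\item[(a)] computing the requests and the demand of a cell, computing answers from messages and requests, and recovering each segment's message from its unerased symbols and (if it fails) its answer;
\item[(b)] converting a payload to its segment messages, and back;
\item[(c)] recovering the payload of a good cell from its channel symbols;
\item[(d)] concatenating the answers of a cell into packets and, given the requests, undoing this.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) The operations on a segment are linear algebra of size $\ell^{O(1)}$. One sweep sums the failures and the answer lengths, and leaves the totals in every record.

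(b) A radix-two Fourier transform over $\mathbb F_Q$ is one sweep, as is its inverse, when the evaluation points are listed in bit-reversed order. All the polynomials are transformed together, in $M$ records of $O(\ell)$ bits.

(c) We use the formal derivative method; see, for example, \cite{LCH}. Let $Z$ index the failed segments, and let $\sigma(x)=\prod_{\alpha\in Z}(x-\alpha)$. A product tree with Fourier multiplication computes $\sigma$ in $O(h)$ sweeps on $2M$ records of $O(h)$ bits. Their total size is $O(Mh^2)=O(m)$. For each payload polynomial $\psi$, the product $\psi\sigma$ has degree less than $M$, and its values at all $M$ points are known. For $\alpha\in Z$ we have $(\psi\sigma)'(\alpha)=\psi(\alpha)\sigma'(\alpha)$ and $\sigma'(\alpha)\ne0$. The operator $x\,\mathrm d/\mathrm dx$ multiplies the $i$th coefficient by $i$. A bounded number of further transforms therefore gives the missing values, and (b) applies.

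(d) We use the concentration procedure of \cite{NS}. Give each segment $h$ consecutive word positions, and mark those filled by its answer. Renumber the $m/h$ positions by reversing their index bits. Packets will be consecutive runs in this new numbering. One sweep computes the rank of every marked word among the marked words, and this rank is its destination. A second sweep moves the words, correcting address bits from the least significant upward. If two words collided after $j$ corrections, their origins would differ by less than $2^j$ and their destinations by at least $2^j$. This is impossible, since ranks differ by no more than origins. Addresses have $O(h)$ bits, so both sweeps have size $O(m)$. To undo the concatenation, apply it to the addresses of the marked positions, attach the received words to these addresses, and run the second sweep backward.
\end{IEEEproof}

\subsection{Communication Between Cells}\label{sub:procedure}

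Surround the array with a \emph{rim}, a cubical shell of cells that hold no channel symbols. Its thickness will depend only on $d$ and $\delta$. One corner of the rim is the \emph{hub}, which has $B$ processors, each able to run routines. Fix a spanning tree of the rim whose edges join adjacent cells.

A \emph{lane} is a directed link between cells that can carry one packet. There are two kinds.
\begin{itemize}
\item \emph{Collection lanes.} Along each row, $B$ lanes lead from each cell to the next, ending in the rim. Each tree edge has $B^2w$ lanes directed toward the hub.
\item \emph{Delivery lanes.} Each tree edge has $B^2$ lanes directed away from the hub. There is also a system of \emph{main lanes}, each ending at a cell of the array, which depends on the model.
\end{itemize}

\begin{defn}
The main lanes are \emph{adequate} if every set $S$ of array cells is entered from outside $S$ by at least $B\min\{|S|,\Gamma|S|^{1-1/d}\}$ of them.
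\end{defn}

An array is decoded as follows.
\begin{enumerate}
\item Each cell computes its requests and demand, and recovers its payload if it is good.
\item The table of demands is sent to all cells, and all requests are sent to the hub.
\item Call a stripe \emph{affected} if it contains a bad cell. A good cell of an affected stripe sends its payload to the hub over collection lanes, unless its row meets another affected stripe. The payload is padded to $m/h$ words and cut into $B$ packets by the numbering in the proof of Lemma~\ref{lem:routines}(d).
\item The hub decodes the affected stripes word by word. Using one processor per bad cell, it computes that cell's answers and concatenates them into packets.
\item These packets travel to the bad cells over delivery lanes.
\item Each bad cell distributes the answers to its segments and recovers its payload. Every message bit is output in its own cell.
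\end{enumerate}

\begin{lem}\label{lem:correct}
If the main lanes are adequate, this procedure has block error probability less than $f(n)$ for large $n$.
\end{lem}

\begin{IEEEproof}
The conclusion of Lemma~\ref{lem:typical} holds in every array, except with probability $2(n/N)e^{-\Lambda}=2f/N<f$. Assume that it holds.

At most $B$ stripes of an array are affected. In Step 3, at most one cell per row sends a payload, and at most $Bw$ cells do so in all. The collection lanes therefore suffice. An affected stripe withholds at most $B$ payloads from bad cells and at most $2(B-1)$ from shared rows, so Step 4 succeeds.

For Step 5, merge the rim into a source, and join each array cell $v$ to a sink by $a_v$ edges. Consider a cut, and let $S$ be the set of array cells on the sink side. The cut contains the main lanes entering $S$ and $\sum_{v\notin S}a_v$ sink edges. By adequacy and (\ref{eq:demand}), its size is at least $\sum_va_v$. Menger's theorem gives lane-disjoint paths from the rim, of which $a_v$ end at $v$. There are at most $B^2$ paths, so the tree lanes extend them back to the hub.
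\end{IEEEproof}

The routes depend on the erasures, but the schedule does not. Packets move in \emph{frames}. In a frame of Step 3 or Step 5, every lane of the relevant kind carries one bit, which is a dummy if the lane is unused. The table of demands has bounded size, since the number of cells in an array is constant. Each cell therefore has a \emph{switch} of bounded size that looks up the routes, forwards the bits, and buffers them so that all routes have equal delay. Each of the two steps takes $m/B+O(1)$ frames. All cells run every routine whether or not they need its result.

\subsection{Thompson Layout}

\begin{lem}\label{lem:modules}
Let $P$ be a power of four with $m^{\theta'}\le m/P\le m^{1/2-\theta'}$ for a fixed $\theta'>0$. A routine can be run in $O(m/P)$ cycles, with an absolute constant, by $P$ square modules of side $o(\sqrt P)$ joined as a hypercube with one wire per edge.
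\end{lem}

\begin{IEEEproof}
Each module holds a consecutive $1/P$ of every list. For a sweep of size $s$, it streams its $s/P$ bits, one per cycle, through a pipeline with a stage for each index bit. If that bit pairs records in different modules, the stage exchanges streams with its partner over their hypercube wire. If it pairs records $2^j$ apart in one module, the stage uses a shift register of $2^{j+1}$ records and delays the stream by $2^j$ records. These delays sum to $O(s/P)$ cycles. Each stage also has an index counter and a pipelined update circuit, of area and delay $\polylog m$. The sweep thus takes $O(s/P)+\polylog m$ cycles. Summing over the sweeps, which use the hypercube wires in turn, gives the time bound.

A module consists of $\polylog m$ gates and $\polylog m$ shift registers or queues of length $O(m/P)$, including those for its inputs and outputs. Fold each register into a square, place all components along a diagonal, and give each connecting wire its own rows and columns. The side is $\sqrt{m/P}\polylog m=o(\sqrt P)$.
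\end{IEEEproof}

\begin{thm}\label{thm:Tupper}
Suppose that $\Lambda=o(n)$, and let $T=T(n)$ be integers with $\Lambda^\theta\le T\le\Lambda^{1/2-\theta}$ for a fixed $\theta>0$. There is an $f(n)$-coding scheme of rate $R$ whose decoders use $T$ cycles and have
\[
E=AT\le(1+o(1))\frac{G_2^2}{16}\,\frac{n\Lambda}{T}.
\]
\end{thm}

\begin{IEEEproof}
Take $d=2$ and a rim one cell thick. Give each array cell $\lceil B\Gamma/4\rceil$ main lanes from each of its four neighbors. A set $S$ that meets $x$ rows and $y$ columns has at least $2x+2y\ge4\sqrt{|S|}$ boundary edges, so these lanes are adequate.

Put $X=(1+\delta)\Gamma m/(4T)$. Let $P$ be the power of four in $(\delta X/4,\delta X]$, and let $u=\lceil X/P\rceil$. Then $u$ is bounded and $m/P=\Theta(T)$, so Lemma~\ref{lem:modules} applies. Build every cell from $P$ modules, and join corresponding modules of adjacent cells by $u$ wires. Along the rim tree, add one wire per lane between corresponding modules. The hub has $B$ hypercubes, with their corresponding modules combined.

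Because packets are runs in the bit-reversed numbering, and $P$ divides $m/(hB)$, each packet has exactly $m/(BP)$ bits in each module. Give every module its own copy of the switch, and let it handle its own share of each packet. The switches, packet queues and stripe decoders keep the module side at $o(\sqrt P)$.

\emph{Time.} Steps 1, 4 and 6 take $O(m/P)$ cycles with an absolute constant, since the hub's processors work in parallel. Step 2 takes $o(m/P)$ cycles, as each module has $o(m/P)$ bits of requests and the number of cells in an array is constant. Steps 3 and 5 now take $m/(BP)+O(1)$ frames each. A frame of Step 3 takes $B$ cycles. In Step 5 the main lanes share the $u$ wires, so a frame takes $\lceil B\Gamma/(4u)\rceil$ cycles. For an absolute constant $c_0$ and large $n$, the total is at most
\[
\left(\frac{\Gamma}{4u}+c_0\right)\frac mP
\le\frac{T}{1+\delta}\left(1+\frac{16c_0}{\delta\Gamma}\right).
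\]
Choose $\lambda_0$ so large that $\Gamma\ge16c_0/\delta^2$. The total is then at most $T$.

\emph{Area.} Arrange the modules of a cell in a $\sqrt P\times\sqrt P$ grid. Run horizontal tracks above each row of modules and vertical tracks beside each column. A module reaches the horizontal tracks through its own columns and the vertical tracks through its own rows.

In a row, reserve $u$ tracks for each of the $\sqrt P$ module positions. The wires that join that position in successive cells use disjoint stretches of these tracks. The hypercube edges spanning $2^j$ positions need $2^j$ tracks, which is fewer than $\sqrt P$ in total. Columns are treated in the same way. A cell therefore has side at most
\[
\sqrt P\left((u+1)\sqrt P+o(\sqrt P)\right)\le(u+2)P\le(1+3\delta)X .
\]
The extra wires of the rim and hub widen only the outermost rows and columns of cells, by a factor independent of $p$. For $p$ large enough, an array and its rim fit in a square of side $(1+\delta)(1+3\delta)qX$. Adding the unused input nodes and using (\ref{eq:Gamma}),
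\[
AT^2\le(1+O(\delta))\frac nmX^2T^2+NT^2
=(1+O(\delta)+o(1))\frac{G_2(R')^2}{16}\,n\Lambda .
\]
Lemma~\ref{lem:correct} bounds the error probability. The function $G_2$ is continuous on $(0,C)$, so letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof.
\end{IEEEproof}

\section{Information Friction in $d$-Dimensional Circuits}\label{sec:friction}

We use the model of \cite{BK16}, with the predetermined schedule of Grover's fixed-message-length computations \cite{Grover}.
\begin{itemize}
\item Nodes occupy distinct points of $\mathbb Z^d$ and have bounded memory. Each holds at most one channel symbol, and may serve as both an input and an output node.
\item A computation is a fixed sequence of steps. In each step a prescribed node sends a bit to another prescribed node. The bit and the memory updates are prescribed functions of what the respective nodes hold.
\item The energy $\beta$, in bit-meters, is the total Euclidean distance traveled by these bits.
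\end{itemize}

Links may now point in any direction, and an optimal circuit uses all directions almost equally. The approximation of Euclidean perimeter by lattice cuts is a known idea \cite{BoK}. We need the following form of it.

\begin{lem}\label{lem:iso}
For $d\ge2$ and $\delta>0$ there are an integer $s_0$ and finitely supported weights $\phi_z\ge0$, $z\in\mathbb Z^d$, such that $\sum_z\phi_z|z|\le1+\delta$ and every finite $S\subset\mathbb Z^d$ with $|S|\ge s_0$ satisfies
\[
\sum_{v\in S,\ v'\notin S}\phi_{v'-v}\ge\frac{|S|^{1-1/d}}{(1+\delta)\kappa_d}.
\]
\end{lem}

\begin{IEEEproof}
Let $L=2\sqrt d/\delta$ and $\Psi=\int_{|y|\le L}|y|\,\mathrm dy=\frac d{d+1}\omega_dL^{d+1}$. Define
\[
\phi_z=\frac1\Psi\int_{[0,1)^d}\int_{z+[0,1)^d}\mathbf 1\{|x-y|\le L\}\,\mathrm dy\,\mathrm dx .
\]
In this integral $|z|\le|x-y|+\sqrt d$. Hence $\sum_z\phi_z|z|\le1+\sqrt d\,\omega_dL^d/\Psi\le1+\delta$.

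Let $U=S+[0,1)^d$. The sum in the lemma equals $\Psi^{-1}\int_U\int_{U^c}\mathbf 1\{|x-y|\le L\}$. The Riesz rearrangement inequality \cite[Thm.~3.7]{LL} implies that, among sets $U$ of a given volume, a ball maximizes $\int_U\int_U\mathbf 1\{|x-y|\le L\}$. Let $U^*$ be the ball of volume $|S|$, and let $\rho$ be its radius. The sum is then at least
\[
\frac1\Psi\int_{|y|\le L}\vol\big(U^*\setminus(U^*+y)\big)\,\mathrm dy .
\]
Suppose that $\rho>L/2$. A line parallel to $y$ within distance $\sqrt{\rho^2-L^2/4}$ of the center meets $U^*$ in a chord of length at least $L$. It therefore meets $U^*\setminus(U^*+y)$ in length $|y|$. The sum is thus at least $\omega_{d-1}(\rho^2-L^2/4)^{(d-1)/2}$. Since $\omega_{d-1}\rho^{d-1}=|S|^{1-1/d}/\kappa_d$, the claim holds for large $|S|$.
\end{IEEEproof}

\begin{lem}\label{lem:cube}
A cube of $m$ nodes can run a routine with $O(m^{1+1/d})$ bit-meters and $O(1)$ bits per node. The constants depend only on $d$.
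\end{lem}

\begin{IEEEproof}
Order the nodes by interleaving the binary digits of their coordinates, and spread each list evenly in this order. In a list of $2^g$ records, two records whose indices differ only in bit $j$ lie in a box of diameter $O((2^{j-g}m)^{1/d})$. Summing over $j$, a sweep of size $s$ moves its records at cost $O(sm^{1/d})$. Evaluate the update circuits one at a time, each on $\polylog m$ nearby nodes with a bounded number of scratch bits per node. These evaluations, and the splitting and merging of records, cost $m\polylog m$ in total.
\end{IEEEproof}

\begin{thm}\label{thm:friction}
Let $d\ge2$. The decoders of every $f(n)$-coding scheme of rate $R$ satisfy
\[
\beta\ge(1-o(1))\,\kappa_dG_d\,n\Lambda^{1/d}.
\]
If $\Lambda=o(n)$, some such scheme has $\beta\le(1+o(1))\kappa_dG_d\,n\Lambda^{1/d}$, with memory per node depending only on $d$.
\end{thm}

\begin{IEEEproof}
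\emph{Lower bound.} Take $r$, $F$ and $\mu$ as in Lemma~\ref{lem:starved}, and put $\rho=(\mu/\omega_d)^{1/d}-\sqrt d$. For $x\in\mathbb R^d$, let $S_x$ be the set of nodes within distance $\rho$ of $x$. A volume comparison gives $|S_x|\le\mu$.

Let $Y$ be the set of $x$ for which $S_x$ is starved. A maximal family of disjoint balls of radius $\rho$ centered in $Y$ has $o(n/\mu)$ members, and the doubled balls cover $Y$. Thus $\mu\vol(Y)=o(n\rho^d)$. Each node lies in $S_x$ for a set of $x$ of volume $\omega_d\rho^d$. Using Lemma~\ref{lem:starved}(a) on $Y$, we obtain
\[
\int b(S_x)\,\mathrm dx\ge\int\big(k(S_x)-rn(S_x)\big)\,\mathrm dx-\mu\vol(Y)
=\omega_d\rho^d(R-r-o(1))\,n .
\]
A bit sent from $y$ to $y'$ enters $S_x$ only if $x$ lies in the ball of radius $\rho$ about $y'$ but not in the one about $y$. Slicing parallel to $y'-y$ shows that this set has volume at most $\omega_{d-1}\rho^{d-1}|y'-y|$. The left side is therefore at most $\omega_{d-1}\rho^{d-1}\beta$. It follows that
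\[
\beta\ge(1-o(1))\,\kappa_d(R-r)\,n(\Lambda/F)^{1/d}.
\]
Let $F$ decrease to $D(r)$ and take the supremum over $r$.

\emph{Upper bound.} Use the scheme of Section~\ref{sec:scheme}. Cells are abutting cubes of side $m^{1/d}$, and an array cell has a channel symbol at every node. For each array cell $v$ and each $z\ne0$, provide
\[
\lceil(1+\delta)\kappa_dB\Gamma\phi_z\rceil
\]
main lanes from $v+z$ to $v$. Provide $Bs_0$ more from $v+(1,0,\dots,0)$ to $v$. Make the rim thick enough to contain all starting points outside the array. The first family is adequate for $|S|\ge s_0$ by Lemma~\ref{lem:iso}. The second is adequate for smaller sets, because it sends at least $Bs_0$ lanes into every nonempty $S$.

Place each switch on a bounded number of nodes at the center of its cell. A lane with displacement $z$ then costs $(1+o(1))|z|m^{1+1/d}/B$. We list all costs in units of $m^{1+1/d}$.
\begin{itemize}
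\item The main lanes into an array cell cost at most $(1+\delta)^2\kappa_d\Gamma+o(1)$, plus a constant depending only on $d$ and $\delta$ for the rounding and the second family.
\item The cell's collection lanes, its routines (Lemma~\ref{lem:cube}) and the transfers between its switch and its storage cost a constant depending only on $d$.
\item The rim has $O(q^{d-1})$ cells, and the hub's processors occupy $B$ cubes beside it. The cost of each rim cell, and of the hub, is bounded independently of $p$.
\item Step 2 moves $o(m)$ bits per array over distances $O(m^{1/d})$. The switches, and the stripe decoders placed next to the hub's switch, use $m\polylog m$ bit-meters. Together these cost $o(1)$.
\end{itemize}
There are at most $n/m$ array cells. Hence
\[
\beta\le nm^{1/d}\left((1+\delta)^2\kappa_d\Gamma+c_1+\frac{c_2}q+o(1)\right),
\]
where $c_1$ depends only on $d$ and $\delta$, and $c_2$ is independent of $p$. Choose $\lambda_0$ so that $c_1+2\le\delta\kappa_d\Gamma$, and then $p$ so that $q\ge c_2$. By (\ref{eq:Gamma}),
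\[
\beta\le(1+O(\delta))\,\kappa_dG_d(R')\,n\Lambda^{1/d}.
\]
Switches and stripe decoders use one node per gate, so the memory per node does not depend on $\delta$. Apply Lemma~\ref{lem:correct} and let $\delta$ tend slowly to zero.
\end{IEEEproof}

\begin{rem}
We have $\kappa_2=\sqrt\pi/2$ and $\kappa_3\approx0.827$. With $r=0$ alone, Theorem~\ref{thm:friction} exceeds the three-dimensional bound of \cite[Thm.~5]{BK16} by a factor of more than $19$.
\end{rem}

\section{Encoder Lower Bounds}\label{sec:enc}

The bits entering a region of a decoder can be chosen after the erasures are seen. The bits leaving a region of an encoder cannot. We turn this difference into a larger constant.

For a set $S$ of encoder nodes, let $n(S)$ count the code bits output in $S$, let $k(S)$ count the message bits read in $S$, and let $b(S)$ count the bits sent \emph{out of} $S$. Starved sets are defined as in Definition~\ref{def:starved}. No restriction is placed on the decoder.

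\begin{lem}\label{lem:enc}
For every $r\in(0,R)$ and $F>\frac12\ln(1/\epsilon)$, both conclusions of Lemma~\ref{lem:starved} hold for the encoders of an $f(n)$-coding scheme.
\end{lem}

\begin{IEEEproof}
Put two messages in the same class if they agree outside $S$ and cause the same bits to leave $S$. There are at most $2^{k-k(S)+b(S)}$ classes, and the codewords in a class agree outside $S$. If (a) failed, there would be at most $2^{k-1}$ distinct codewords, giving $P_{\mathrm e}\ge1/2$.

For (b), choose $\alpha>0$ with $(\frac12+\alpha)\ln(1/\epsilon)<F$. Call a message \emph{exposed} at $S$ if another message of its class has a codeword within Hamming distance $(\frac12+\alpha)\mu$ of its own. We claim that, for large $n$, at least half of all messages are exposed at any starved $S$.

If $n(S)\le\mu/2$, each class has at most one unexposed message, and there are at most $2^{k-1}$ classes. If $n(S)>\mu/2$, there are at most $2^{k-r\mu/2}$ classes. By the Plotkin bound \cite{Plotkin}, a binary code of length at most $\mu$ and distance at least $(\frac12+\alpha)\mu$ has at most $1+1/(2\alpha)$ codewords. This bounds the number of unexposed messages in a class, and the claim follows.

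Take $J\ge1$ disjoint starved sets, and let the random message be exposed at $J'$ of them, so that $\mathbb EJ'\ge J/2$. At each of these $J'$ sets, the channel erases all positions separating the codeword from its close neighbor with probability at least $\epsilon^{(1/2+\alpha)\mu}$. This is at least $\xi=e^{-(1-\gamma)\Lambda}$ for a constant $\gamma>0$. Given the message, these events are independent. By concavity, one of them occurs with probability at least
\[
\mathbb E\left[1-(1-\xi)^{J'}\right]\ge\frac{\mathbb EJ'}{J}\left(1-(1-\xi)^J\right).
\]
When one occurs, the received word is consistent with at least two messages. All consistent messages are equally likely, so any decoder errs with probability at least $1/2$ on such a word. This gives (\ref{eq:many}), and (b) follows as before.
\end{IEEEproof}

\begin{thm}\label{thm:enc}
For $d\ge2$, let $H_d=R\,(2/\ln(1/\epsilon))^{1/d}$. The encoders of every $f(n)$-coding scheme of rate $R$ satisfy
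\[
AT^2\ge(1-o(1))\frac{H_2^2}{16}\,n\Lambda
\qquad\text{and}\qquad
\beta\ge(1-o(1))\,\kappa_dH_d\,n\Lambda^{1/d}
\]
in the respective models. Moreover, $H_d>G_d$.
\end{thm}

\begin{IEEEproof}
The counting in the lower bounds of Theorems~\ref{thm:Tlower} and~\ref{thm:friction} is unchanged if entering bits are replaced by leaving bits. Use Lemma~\ref{lem:enc} in those proofs, and let $r\to0$ and $F\to\frac12\ln(1/\epsilon)$.

For $0\le r\le R$,
\[
D(r)=\int_r^C\frac{x-r}{x(1-x)}\,\mathrm dx
>\frac1C\int_0^C\frac{(x-r)^+}{1-x}\,\mathrm dx
\ge\frac{(C-r)^2}{2C^2}\ln\frac1\epsilon .
\]
The last step is Chebyshev's integral inequality: the mean of a product of two nondecreasing functions is at least the product of their means. Since $(1-r/C)^2\ge(1-r/R)^d$, we get $(R-r)^d/D(r)<H_d^d$. The maximum defining $G_d$ is attained, so $G_d<H_d$.
\end{IEEEproof}

Comparing Theorem~\ref{thm:enc} with Theorems~\ref{thm:Tupper} and~\ref{thm:friction} gives the separation.

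\begin{cor}
Let $\Lambda=o(n)$. The least bit-meters of an encoder exceed those of an optimal decoder by a factor of at least $H_d/G_d-o(1)$, where $H_d/G_d>1$. For Thompson energy at a common $T$ in the range of Theorem~\ref{thm:Tupper}, the factor is at least $(H_2/G_2)^2-o(1)$.
\end{cor}

\begin{rem}
As $R\to0$, we have $G_d/R\to(\ln(1/\epsilon))^{-1/d}$, so the Thompson factor tends to $2$. As $R\to C$, the inequality $G_d<H_d$ shows that the decoding constant stays bounded. For example, when $\epsilon=1/2$ we have $D(r)\ge2(\frac12-r)^2$, with ratio tending to one as $r\to\frac12$. The coefficient of $n\Lambda$ in $AT^2$ therefore tends to $1/32$ for decoders, while the encoder bound tends to $1/(32\ln2)$. These limits in $R$ are taken after the limit in $n$.
\end{rem}

\section{Limitations of Results}\label{sec:limits}

The construction is asymptotic. Its auxiliary constants are very large, its innermost code is obtained by a probabilistic argument, and we give no rate of convergence. It does not cover exponentially small error probability, or rates that approach capacity with $n$.

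The numerical constants belong to the stated models. The factor $1/16$ assumes unit wire spacing, one bit per direction per cycle, and no wire delay. The factor $\kappa_d$ assumes one channel symbol per unit volume. Dummy bits are charged in full, so the lower bounds do not address circuits that save energy by staying idle on favorable inputs.

In the range of Theorem~\ref{thm:Tupper}, logic occupies a vanishing fraction of the area, which is why the details of the nodes do not matter. The endpoint $T=\Theta(\sqrt\Lambda)$ is not covered. For the polynomially small error probabilities asked about in \cite{BK16}, we obtain Thompson energy $O(n(\ln n)^{1/2+\theta})$ for every $\theta>0$, and the order $n\sqrt{\ln n}$ itself only in planar bit-meters.

\section{Future Work}\label{sec:future}

We have not shown that $H_d$ is the right constant for encoders. The proof of Lemma~\ref{lem:enc} finds codes of positive rate inside the encoder and bounds their distance. This suggests that the exact answer may depend on the best tradeoff between rate and distance for binary codes.

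Our decoder also relies on each cell knowing whether it has failed. On the binary symmetric or Gaussian channel, a cell can be wrong without knowing it. It would be interesting to determine whether (\ref{eq:main}) holds there with the corresponding sphere-packing exponent, or whether detecting such cells adds to the leading term.

\begin{thebibliography}{99}
\bibitem{ElGamal} A. El Gamal, J. Greene, and K. Pang, ``VLSI complexity of coding,'' in \emph{Proc. MIT Conf. Advanced Research in VLSI}, 1984.
\bibitem{GGS} P. Grover, A. Goldsmith, and A. Sahai, ``Fundamental limits on the power consumption of encoding and decoding,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Grover} P. Grover, ``Information-friction and its implications on minimum energy required for communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1401.1059.
\bibitem{BK15} C. Blake and F. R. Kschischang, ``Energy consumption of VLSI decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1412.4130.
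\bibitem{BK16} C. G. Blake and F. R. Kschischang, ``Energy, latency, and reliability tradeoffs in coding circuits,'' arXiv:1602.04026, 2016.
\bibitem{Thompson} C. D. Thompson, ``A complexity theory for VLSI,'' Ph.D. dissertation, Carnegie Mellon University, 1980.
\bibitem{Blake26} C. Blake, ``Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture,'' arXiv:2611.07336, 2026.
\bibitem{Forney} G. D. Forney, Jr., ``Convolutional codes II. Maximum-likelihood decoding,'' \emph{Information and Control}, vol.~25, 1974.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Karp} R. M. Karp, ``Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane,'' \emph{Math. Oper. Res.}, vol.~2, 1977.
\bibitem{IK} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}. American Mathematical Society, 2004.
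\bibitem{NW} N. Nisan and A. Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, 1994.
\bibitem{PV} F. P. Preparata and J. Vuillemin, ``The cube-connected cycles: A versatile network for parallel computation,'' \emph{Commun. ACM}, vol.~24, 1981.
\bibitem{LCH} S.-J. Lin, W.-H. Chung, and Y. S. Han, ``Novel polynomial basis and its application to Reed--Solomon erasure codes,'' in \emph{Proc. IEEE FOCS}, 2014.
\bibitem{NS} D. Nassimi and S. Sahni, ``Data broadcasting in SIMD computers,'' \emph{IEEE Trans. Comput.}, vol.~C-30, 1981.
\bibitem{BoK} Y. Boykov and V. Kolmogorov, ``Computing geodesics and minimal surfaces via graph cuts,'' in \emph{Proc. IEEE ICCV}, 2003.
\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
\bibitem{Plotkin} M. Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inf. Theory}, vol.~6, 1960.
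\end{thebibliography}

\end{document}
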